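\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\List}{list}
\DeclareMathOperator{\Top}{top}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
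\newcommand{\cP}{\mathcal{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Gap}{\mathrm{Gap}_\Lambda}

\title{No Dichotomy for Approximating Satisfiable CSPs,\\
Assuming the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every constraint satisfaction problem over a finite domain is in P or is
NP-complete. Under the unique games conjecture, a similarly sharp
threshold governs the approximation of almost satisfiable instances. Both
boundaries can be described by polymorphisms. The approximation dichotomy
conjecture of Bhangale, Khot and Minzer predicts a sharp threshold for
approximating satisfiable instances as well.

We show that this conjecture is false if the exponential time hypothesis
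(ETH) holds. For every $\eps>0$ we construct a finite set of binary
predicates over a finite domain with two properties. Given a satisfiable
instance with $N$ constraints, one can satisfy a $1-\eps$ fraction of them
in time $2^{N^{o(1)}}$. Under ETH, no polynomial-time algorithm
distinguishes satisfiable instances from instances of value at most
$\eps$. Thus, under ETH, every gap in between is neither in P nor NP-hard.

The same CSP has, unconditionally, cyclic $(1,1-\eps)$-approximate
polymorphisms of every arity. Under ETH, quasirandom approximate
polymorphisms therefore do not characterize polynomial-time
approximability on satisfiable instances.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

If $\mathrm{P}\ne\mathrm{NP}$, then some problems in NP are neither
polynomial-time solvable nor NP-hard \cite{Lad75}. Constraint satisfaction
problems have so far avoided this middle ground. For exact satisfiability
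and for approximation, there are general theories that pass directly from
efficient algorithms to NP-hardness. Brown-Cohen and Raghavendra
\cite{BR15} showed that both theories can be phrased in terms of
operations that combine solutions. This paper concerns the case where the
two meet, namely the approximation of satisfiable instances. We first
recall what is known on either side.

\paragraph{Satisfiability.}
A constraint satisfaction problem (CSP) is given by a finite set $\Lambda$
of predicates over a finite domain $D$. An instance is a list of
constraints, each of which applies a predicate from $\Lambda$ to a tuple
of variables. The \emph{value} of an assignment is the fraction of
constraints it satisfies. The value of an instance is the largest value of
an assignment, and $\Lambda$-\textsc{Sat} is the problem of deciding
whether this equals $1$.

Bulatov \cite{Bul17} and Zhuk \cite{Zhu20} proved that
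$\Lambda$-\textsc{Sat} is always in P or NP-complete. The easy case occurs
when $\Lambda$ has a \emph{cyclic polymorphism} \cite{BK12}. This is an
operation $p:D^R\to D$, with $R\ge2$, that is invariant under cyclic
shifts of its inputs and that, applied coordinatewise, turns any $R$
satisfying assignments into a satisfying assignment.

\paragraph{Approximate Polymorphisms.}
For approximation, the output of the operation is allowed to have a lower
value than its inputs.

\begin{definition}[\cite{BR15}]
A distribution $\cP$ over operations $p:D^R\to D$ is a
\emph{$(c,s)$-approximate polymorphism} of $\Lambda$ if, for every
instance and all assignments $X^{(1)},\dots,X^{(R)}$ of average value at
least $c$, the assignment $p(X^{(1)},\dots,X^{(R)})$ with $p\sim\cP$ has
expected value at least $s$.
\end{definition}

Let $s_\Lambda(c)$ be the supremum of those $s$ for which there are
arbitrarily \emph{quasirandom} $(c,s)$-approximate polymorphisms, meaning
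that their low-degree influences can be made arbitrarily small. In this
language, Raghavendra's theorem \cite{Rag08,BR15} says that a semidefinite
program attains $s_\Lambda(c)$ on instances of value $c$, and that doing
better is NP-hard under the unique games conjecture. Both statements allow
an arbitrarily small loss in $c$ and in $s$.

\paragraph{Satisfiable Instances.}
The loss in $c$ matters at $c=1$, as linear equations already show. The
following problem is therefore covered by neither theory.

\begin{problem}[$\Gap(s)$]
Distinguish satisfiable instances of $\Lambda$ from instances of value at
most $s$.
\end{problem}

Bhangale, Khot and Minzer proposed the following common extension of the
two theories. It is stated as Conjecture~1.1 in \cite{BKM25}.

\begin{conjecture}[Approximation Dichotomy Conjecture \cite{BKM22,BKM25}]
\label{conj:adc}
For every $\Lambda$ such that $\Lambda$-\textsc{Sat} is NP-hard, there is
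a constant $\alpha$ such that $\Gap(\alpha)$ is solvable in polynomial
time and $\Gap(\alpha+\eta)$ is NP-hard for every $\eta>0$.
\end{conjecture}

The formulation of \cite{BR15} also suggests a value for the threshold,
namely $\alpha=s_\Lambda(1)$.

\subsection{Our Results}

We use the exponential time hypothesis (ETH) in the form that
\textsc{3-Sat} with $n$ clauses has no deterministic $2^{o(n)}$-time
algorithm \cite{IPZ01}. Our main theorem gives an algorithm and a
reduction for one CSP. The theorem itself is unconditional.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,\frac12)$ there are a finite set $\Lambda$ of binary
predicates over a finite domain and a constant $c_0>0$ such that the
following hold.
\begin{enumerate}
\item[(i)] Given a satisfiable instance with $N$ constraints, a
deterministic algorithm finds an assignment of value at least $1-\eps$ in
time $O\bigl(\exp\exp((\log N)^{1-c_0})\bigr)=2^{N^{o(1)}}$.
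\item[(ii)] \textsc{3-Sat} with $n$ clauses reduces to $\Gap(\eps)$ in
deterministic time $2^{n^{1/2+o(1)}}$.
\item[(iii)] $\Lambda$-\textsc{Sat} is NP-complete.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Assume ETH, and let $\Lambda$ be as in Theorem~\ref{thm:main}. For every
$s\in[\eps,1-\eps)$, the problem $\Gap(s)$ is not NP-hard under
deterministic polynomial-time reductions, and it cannot be solved in time
$2^{O((\log N)^{2-\eta})}$ for any $\eta>0$. In particular it is not in P,
and Conjecture~\ref{conj:adc} is false.
\end{corollary}

\begin{proof}
To solve $\Gap(s)$, run the algorithm of (i) for its allotted time, and
accept if it returns an assignment of value at least $1-\eps$. If
$\Gap(s)$ were NP-hard, this would solve \textsc{3-Sat} in time
$2^{n^{o(1)}}$. The lower bound follows from (ii). A threshold $\alpha$ as
in Conjecture~\ref{conj:adc} would therefore satisfy both $\alpha<\eps$
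and $\alpha\ge1-\eps$.
\end{proof}

Our second result is that this CSP has highly symmetric approximate
polymorphisms. For a finite abelian group $G$, call an operation
$p:D^G\to D$ \emph{$G$-invariant} if translating its input by an element
of $G$ does not change its output. For $G=\Z_R$ these are the cyclic
operations.

\begin{theorem}\label{thm:poly}
For every finite abelian group $G$, the CSP of Theorem~\ref{thm:main} has
a $(1,1-\eps)$-approximate polymorphism supported on $G$-invariant
operations. In particular $s_\Lambda(1)\ge1-\eps$, and every dictatorship
test for $\Lambda$ with perfect completeness accepts some cyclic function
with probability at least $1-\eps$.
\end{theorem}

Under ETH, the value $s_\Lambda(1)$ can thus be close to $1$ while the
best guarantee achievable in polynomial time is close to $0$.

We do not determine the exact complexity of $\Gap(s)$, which may well be
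quasi-polynomial. The domain of $\Lambda$ is a very large constant, so
Boolean CSPs may still have a dichotomy. Our algorithm leaves some
constraints unsatisfied, and so the result does not settle the dichotomy
question for promise CSPs, where every weak constraint has to hold.

\subsection{Related Work}

Bhangale, Khot and Minzer \cite{BKM25} gave a polynomial-time algorithm
and a matching dictatorship test with perfect completeness for a class of
ternary predicates that they call mildly symmetric. They proposed this as
a framework for all Max-CSPs; see also Minzer's survey \cite{Min26}. On
the hardness side, a proof of the 2-to-1 games conjecture with perfect
completeness was recently announced \cite{Ope26}. By
Corollary~\ref{cor:main}, no progress on NP-hardness can complete the
picture for every CSP unless ETH fails. For promise CSPs, fully symmetric
polymorphisms of arbitrarily large arity give a polynomial-time decision
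algorithm \cite{BGWZ20}. Theorem~\ref{thm:poly} concerns the weaker,
transitive symmetries studied in \cite{BR15}.

Intermediate complexity is known outside the setting of a fixed finite
CSP. It occurs over infinite domains \cite{BG08}. Under ETH it also occurs
for free games \cite{AIM14}, where the constraint graph must be complete
bipartite and the alphabet grows with the instance. In
Theorem~\ref{thm:main} the predicates are fixed and the instances are
unrestricted. Unique games have an algorithm running in time
$2^{N^\delta}$ \cite{ABS15}, but there $\delta$ is a positive constant
once the completeness is fixed, which is compatible with NP-hardness.

Several ingredients of our proof come from earlier work. The bound on the
number of large eigenvalues of a small-set expander, and its use in
decomposing a graph, are due to Arora, Barak and Steurer \cite{ABS15}. We
find our expanders by the density maximization used by Tomon \cite{Tom24}.
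Rounding by conditioning follows Barak, Raghavendra and Steurer
\cite{BRS11} and Guruswami and Sinop \cite{GS11}, with column selection as
in \cite{FKV04}. The code in our reduction is modelled on recursive
private information retrieval \cite{CGKS98,KO97}. Our main technical
theorem resembles the lower bound for two-query locally decodable codes
\cite{KdW04}, but it makes no smoothness assumption. Its formulation was
suggested by the commuting projections that Chevalier and Hrushovski
\cite{CH21} found in interpretable Hilbert spaces.

\subsection{Technical Overview}

We start from \textsc{Label Cover} and attach extra symbols, called
\emph{keys}, to the labels. A right variable holds a label and one key. A
left variable holds a label and a table of keys. A constraint checks a
projection between the two labels, and compares the right key with one
position of the table. These comparisons divide an instance into
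\emph{slices}, on each of which a satisfying assignment has a constant
key. We also add \emph{relaxed} values to the domain. At a small cost in
value, they allow an assignment to solve each slice separately, and to
give up on a few positions of each table. The complexity of approximation
is then that of a typical slice.

The keys in a table form two nested levels of lines, with directions
determined by the label. For the lower bound, we arrange $k^2$ labels in a
square and apply a Hadamard encoding first along the rows and then across
them. This produces $2^{O(k)}$ slices, each a copy of the entire
\textsc{Label Cover} instance. So a slice can hold about $\log^2N$
independent labels.

The main work is to show that, in \emph{every} satisfiable instance, a
typical slice has only $N^{o(1)}$ degrees of freedom up to a small error.
We solve a semidefinite relaxation. The characters of the keys on a line
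become vectors $\alpha+\zeta^s\beta$, where $\zeta$ is a root of unity and
$\beta$ records the direction of the line. Each of these vectors is known
to one slice, and any two of them determine $\beta$. Suppose that the
projections onto the subspaces known to the slices commuted. The parts of
$\beta$ unknown to different slices would then be orthogonal, and so most
slices would know nearly all of $\beta$. Exact commutation holds for the
averaging operators of an abelian group, and this is the source of
Theorem~\ref{thm:poly}.

An arbitrary instance has no such group. Instead, we split the graph
between any two positions into pieces with few large eigenvalues. Unlike
in \cite{ABS15}, a vertex may belong to $N^{o(1)}$ pieces, and this allows
us to count even eigenvalues of size $N^{-o(1)}$ as large. Within a piece,
a common subspace of dimension $N^{o(1)}$ accounts for almost all
correlation between the two sides. Each slice can afford to learn the
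common subspaces of all its pieces. After a bounded number of rounds, the
argument for commuting projections goes through.

\section{Background}\label{sec:background}

Logarithms are natural, and $e_a$ denotes a standard basis vector. Inner
product spaces are complex and finite-dimensional. We write $\dist(x,T)$
for the distance from a vector to a subspace, and $\hs{\cdot}$ for the
Hilbert--Schmidt norm. Instances may repeat constraints, and every
variable is assumed to occur in some constraint.

\begin{definition}
A function $k(N)\ge1$ is \emph{small} if there is a $c\in(0,1)$ such that
$k(N)\le\exp((\log N)^{1-c})$ for all sufficiently large $N$.
\end{definition}

Constants and $\log N$ are small. So are sums and products of a bounded
number of small functions.

\paragraph{Label Cover.}
An instance over an alphabet $\Sigma$ is a bipartite multigraph $(U,V,E)$
with a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling $L$
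satisfies the edge $e=(u,v)$ if $\pi_e(L(u))=L(v)$.

\begin{theorem}[Moshkovitz and Raz \cite{MR10}]\label{thm:mr}
For every constant $\eta>0$ there are a finite alphabet $\Sigma$ and a
polynomial-time reduction from \textsc{3-Sat} with $n$ clauses to
\textsc{Label Cover} instances over $\Sigma$ of size $n^{1+o(1)}$. It maps
satisfiable formulas to satisfiable instances, and unsatisfiable formulas
to instances of value at most $\eta$.
\end{theorem}

Using one alphabet on both sides is harmless, since we may duplicate left
labels and add unused right labels.

\paragraph{Pseudo-expectations.}
Consider $O(N)$ variables with domains of bounded size. Let $\cF_d$ be the
span of the complex functions that depend on at most $d$ variables. A
\emph{pseudo-expectation of level $d$} is a linear functional $\pE$ on
$\cF_{2d}$ that is real on real functions and satisfies $\pE[1]=1$ and
$\pE[|f|^2]\ge0$ for all $f\in\cF_d$.

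On each set of at most $d$ variables, $\pE$ is the expectation under a
genuine probability distribution, and these local distributions agree on
overlaps. Moreover, $\ip{f,g}=\pE[f\bar g]$ is an inner product on $\cF_d$
modulo the functions of norm zero.

\begin{fact}\label{fact:sdp}
Let $d\ge2$. Given $O(N)$ conditions, each on two variables, that can be
satisfied simultaneously, one can compute in time $N^{O(d)}$ a rational
pseudo-expectation of level $d$ under which each condition fails with
probability at most $1/N$.
\end{fact}

This is the standard application of the ellipsoid method \cite{GLS88} to
minimizing the sum of the failure probabilities. The feasible region is
bounded, and it contains a ball of radius $N^{-O(d)}$ around the
expectation under the uniform distribution. Mixing in a little of that
expectation makes an approximately feasible point exactly feasible.

\section{The Constraint Language}\label{sec:language}

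Fix $\eps\in(0,\frac12)$. Let $\Sigma=[K]$ be the alphabet given by
Theorem~\ref{thm:mr} for $\eta=\eps^3/8$. Set
\begin{gather*}
q_1=12K^2,\qquad \Gamma=\Z_{q_1}^{\Sigma},\qquad
q_2=48\,q_1^{14}\,|\Gamma|^2,\qquad \Delta=\Z_{q_2}^{\Gamma},\\
\cL=\Z_{q_1}\times\Z_{q_2},\qquad t=|\cL|,\qquad M=\lceil4t/\eps\rceil .
\end{gather*}
All of these depend only on $\eps$. We call the elements of $\Sigma$,
$\Delta$, $\cL$ and $[M]$ \emph{labels}, \emph{keys}, \emph{positions} and
\emph{seeds}, respectively.

\subsection{Tables and Predicates}

\begin{definition}
A \emph{table} consists of a label $a\in\Sigma$, elements $y_i\in\Gamma$
for $i\in\Z_{q_1}$, and keys $z_{ij}\in\Delta$ for $(i,j)\in\cL$, such that
\[
y_i=y_0+i\,e_a\qquad\text{and}\qquad z_{ij}=z_{i0}+j\,e_{y_i}
\qquad\text{for all } i,j .
\]
\end{definition}

The domain $D$ is the disjoint union of four sets of values.
\begin{itemize}
\item A \emph{strict left} value is a table.
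\item A \emph{strict right} value is a pair $(z,b)\in\Delta\times\Sigma$.
\item A \emph{relaxed left} value is a pair $(m,S)$ with $m\in[M]$ and
$S\subseteq\cL\times\Sigma$. We write $S_\ell=\{a:(\ell,a)\in S\}$.
\item A \emph{relaxed right} value is a pair $(m,B)$ with $m\in[M]$ and
$\emptyset\ne B\subseteq\Sigma$.
\end{itemize}

\begin{definition}
The language $\Lambda$ has one binary predicate $C_{\ell,\pi,h}$ for every
position $\ell\in\cL$, map $\pi:\Sigma\to\Sigma$ and map
$h:\cL\times\Sigma\to[M]$. It accepts exactly the following pairs of a
left value and a right value:
\begin{enumerate}
\item a table with label $a$ and keys $(z_{\ell'})_{\ell'\in\cL}$,
together with the strict right value $(z_\ell,\pi(a))$;
\item relaxed values $(m,S)$ and $(m,B)$ with the same seed, such that
$B\subseteq\pi(S_\ell)$ and $m\notin h(S)$.
\end{enumerate}
\end{definition}

The condition $m\notin h(S)$ charges for the size of $S$. For fixed $h$
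and $S$, a uniform seed violates it with probability at most $|S|/M$.

\subsection{Functions of a Table}

Let $\zeta_1=\exp(2\pi\sqrt{-1}/q_1)$ and
$\zeta_2=\exp(2\pi\sqrt{-1}/q_2)$. For $b\in\Sigma$, $i\in\Z_{q_1}$ and
$y\in\Gamma$, define the following functions of a table:
\[
\phi_b=\zeta_1^{\,y_0(b)}\,\one[a=b],\qquad
\psi_{i,y}=\zeta_2^{\,z_{i0}(y)}\,\one[y_i=y].
\]
Considering separately the two values of each indicator gives
\begin{align}
\zeta_2^{\,z_{ij}(y)}
&=\bigl(\zeta_2^{\,z_{i0}(y)}-\psi_{i,y}\bigr)+\zeta_2^{\,j}\,\psi_{i,y},
\label{eq:outer}\\
\one[y_i=y]&=\zeta_2^{\,j-z_{ij}(y)}\,\psi_{i,y},\label{eq:unmask}\\
\zeta_1^{\,y_i(b)}
&=\bigl(\zeta_1^{\,y_0(b)}-\phi_b\bigr)+\zeta_1^{\,i}\,\phi_b .
\label{eq:inner}
\end{align}
We will use these identities in order, to pass from the keys to the $y_i$
and then to the label. The next lemma links the two levels. Throughout the
paper, put
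\[
\delta(q)=\frac1{16\,q^{12}} .
\]

\begin{lemma}\label{lem:columns}
For each $(i,j)\in\cL$, let $\norm{\cdot}_{ij}$ be a seminorm on the
complex functions of a table. Suppose that
$\sum_j\norm{\one[y_i=y]}_{ij}^2\le3$ for all $i$ and $y$. Then all but a
$1/q_1$ fraction of the indices $j\in\Z_{q_2}$ satisfy
\[
\norm{\zeta_1^{\,y_i(b)}}_{ij}^2\le\delta(q_1)
\qquad\text{for all } i\in\Z_{q_1},\ b\in\Sigma .
\]
\end{lemma}

\begin{proof}
We have $\zeta_1^{\,y_i(b)}=\sum_{y}\zeta_1^{\,y(b)}\one[y_i=y]$. By
Cauchy--Schwarz, its squared seminorm is at most
$\delta_j=|\Gamma|\sum_{i,y}\norm{\one[y_i=y]}_{ij}^2$. Since
$\sum_j\delta_j\le3q_1|\Gamma|^2$, the number of $j$ with
$\delta_j>\delta(q_1)$ is at most $48q_1^{13}|\Gamma|^2=q_2/q_1$.
\end{proof}

\subsection{Rounding to Relaxed Values}

The algorithm and the polymorphisms use the same rounding rule. For a
random label $a$, let $\List(a)=\{a_0\}$ if some $a_0$ has probability at
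least $\frac23$, and let $\List(a)=\Sigma$ otherwise. Let $\Top(a)$ be the
least among the most likely values of $a$. Both depend only on the
distribution of $a$.

\begin{lemma}\label{lem:round}
\leavevmode
\begin{enumerate}
\item[(a)] If $a$ is the label of a random table, then
$|\List(a)|\le1+3K\sum_{b}\Var(\phi_b)$.
\item[(b)] If $a,b$ are random labels with $\Pr[b\ne\pi(a)]<1/(6K)$, then
$\Top(b)\in\pi(\List(a))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\sum_b|\phi_b|^2=1$ and $|\E\phi_b|\le\Pr[a=b]$. Hence
\[
\sum_b\Var(\phi_b)\ge1-\sum_b\Pr[a=b]^2\ge1-\max_b\Pr[a=b].
\]
This exceeds $\frac13$ whenever no label has probability at least
$\frac23$.

(b) If $\Pr[a=a_0]\ge\frac23$, then $\Pr[b=\pi(a_0)]>\frac12$, and so
$\Top(b)=\pi(a_0)$. Otherwise $\List(a)=\Sigma$. The value $\Top(b)$ has
probability at least $1/K$, so it lies in the image of $\pi$.
\end{proof}

\section{Circles and Low-Dimensional Subspaces}\label{sec:circles}

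In this section we state our main technical theorem. It concerns the
configuration that appears in \eqref{eq:outer} and \eqref{eq:inner}.

\begin{definition}
Let $q\ge2$ and $\zeta=\exp(2\pi\sqrt{-1}/q)$. A \emph{$q$-circle with
direction $\beta$} is a family of vectors $x_s=\alpha+\zeta^s\beta$, for
$s\in\Z_q$, such that $\beta$ and all the $x_s$ have norm at most $1$.
\end{definition}

Any two points of a circle determine its direction. Indeed,
$|\zeta^s-\zeta^{s'}|\ge2\sin(\pi/q)\ge4/q$ for $s\ne s'$, and so
\begin{equation}\label{eq:two}
\beta=c_{ss'}(x_s-x_{s'})\qquad\text{with } |c_{ss'}|\le q/4 .
\end{equation}

\subsection{Commuting Projections}

We begin with an approximate form of Bessel's inequality.

\begin{lemma}\label{lem:bessel}
Let $\norm\beta\le1$, and for $s\in\Z_q$ let $\rho_s$ be the orthogonal
projection of $\beta$ onto some subspace. If
$|\ip{\rho_s,\rho_{s'}}|\le2/q^2$ for all $s\ne s'$, then
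$\sum_s\norm{\rho_s}^2\le2$.
\end{lemma}

\begin{proof}
Let $\sigma=\sum_s\norm{\rho_s}^2=\ip{\beta,\sum_s\rho_s}$. Then
$\sigma^2\le\norm{\sum_s\rho_s}^2\le\sigma+2$, so $\sigma\le2$.
\end{proof}

\begin{lemma}\label{lem:commuting}
Let $(x_s)$ be a $q$-circle with direction $\beta$. Let $P_s$ be commuting
orthogonal projections with $\norm{(I-P_s)x_s}^2\le\delta(q)$ for every
$s$. Then $\sum_s\norm{(I-P_s)\beta}^2\le2$.
\end{lemma}

\begin{proof}
Put $\rho_s=(I-P_s)\beta$. For $s\ne s'$, commutation and \eqref{eq:two}
give
\[
|\ip{\rho_s,\rho_{s'}}|\le\norm{(I-P_s)(I-P_{s'})\beta}
\le\frac q4\cdot2\sqrt{\delta(q)}\le\frac2{q^2}.
\]
Now apply Lemma~\ref{lem:bessel}.
\end{proof}

\subsection{Arbitrary Subspaces}

Without commutation, Lemma~\ref{lem:commuting} is false. For example, each
$P_s$ could project onto the line spanned by $x_s$. One could repair it by
adding $\beta$ to every subspace. However, a subspace may take part in
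polynomially many circles, and adding all of their directions would make
its dimension polynomial. The next theorem shows that a much smaller
enlargement is enough.

\begin{theorem}[Circle Theorem]\label{thm:circle}
For every $q\ge2$ and every small function $k$, there is a small function
$k'$ such that the following holds for all sufficiently large $N$.

Let $H$ be an inner product space, and let $(T_A)_{A\in\cA}$ be subspaces
of dimension at most $k(N)$. Let $\Omega$ be a set of at most $N$
elements, with the uniform distribution. For each $\omega\in\Omega$, let
$(x_s(\omega))_s$ be a $q$-circle in $H$ with direction $\beta(\omega)$,
and let $A_s(\omega)\in\cA$ for $s\in\Z_q$. Suppose that
\[
\E_\omega\dist\bigl(x_s(\omega),T_{A_s(\omega)}\bigr)^2\le\delta(q)
\qquad\text{for every } s .
\]
Then there are subspaces $(T'_A)_{A\in\cA}$ of $H$, of dimension at most
$k'(N)$, such that
\[
\sum_{s\in\Z_q}\E_\omega
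\dist\bigl(\beta(\omega),T'_{A_s(\omega)}\bigr)^2\le2 .
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first use the theorem to
obtain the algorithm.

\section{Approximation in Subexponential Time}\label{sec:algorithm}

In this section we prove Theorem~\ref{thm:main}(i). Fix a satisfiable
instance with $N$ constraints. We may assume that $N$ is large, since
instances of bounded size can be solved by exhaustive search.

\subsection{Slices}

No variable occurs both as a first and as a second argument, because the
instance is satisfiable. We may therefore speak of left and right
variables. On each connected component, a satisfying assignment is either
strict everywhere, or relaxed everywhere with a single seed.

Relaxed solutions can be found in polynomial time. Given a component and a
seed $m$, let $S^u$ consist of all pairs that are mapped to $m$ by none of
the maps $h$ in the constraints at $u$. Let $B^v$ be the intersection of
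the sets $\pi(S^u_\ell)$ over the constraints $C_{\ell,\pi,h}(u,v)$ at
$v$. These are the largest permissible sets. So a relaxed solution with
seed $m$ exists exactly when every $B^v$ is nonempty, and in that case we
have found one.

We solve and delete all such components. If any constraints remain, they
have a strict solution. Let $\Omega$ be the list of remaining constraints.
In an expectation over $\omega\in\Omega$, the letter $u$ denotes the left
variable of $\omega$.

\begin{definition}
Form a graph whose nodes are the right variables and all pairs $(u,\ell)$
of a left variable and a position. For each constraint
$C_{\ell,\pi,h}(u,v)$, join $(u,\ell)$ to $v$. The connected components of
this graph are the \emph{slices}. We write $A(u,\ell)$ for the slice that
contains $(u,\ell)$.
\end{definition}

A strict solution gives the same key to all nodes of a slice. The
following auxiliary system is therefore satisfiable. Its variables are a
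table for each left variable $u$, a label $b^v$ for each right variable
$v$, and a key $z^A$ for each slice $A$. A superscript $u$ indicates a
function of the table of $u$. The conditions are
\begin{equation}\label{eq:system}
b^v=\pi(a^u)\ \text{ for each constraint } C_{\ell,\pi,h}(u,v),
\qquad
z^u_\ell=z^{A(u,\ell)}\ \text{ for all } u,\ell .
\end{equation}
Let $\pE$ be a pseudo-expectation of level $d\ge2$ under which each of
these conditions fails with probability at most $1/N$. Let
$H_1\subseteq H_2$ be the inner product spaces that it defines on $\cF_1$
and $\cF_2$.

\subsection{Slices Have Low Dimension}

The dimension bounds in this subsection depend only on $\eps$ and $N$. In
particular, they do not depend on $d$.

\begin{lemma}\label{lem:lowdim}
There are subspaces $T''_A\subseteq H_2$ of small dimension such that
\[
\E_{\omega}\,\E_{\ell\in\cL}
\dist\bigl(\phi_b^u,T''_{A(u,\ell)}\bigr)^2\le\frac3{q_1}
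\qquad\text{for every } b\in\Sigma .
\]
\end{lemma}

\begin{proof}
Write $A_{ij}=A(u,(i,j))$. Fix $i$ and $y$. By \eqref{eq:outer}, the
vectors $\zeta_2^{\,z^u_{ij}(y)}$, for $j\in\Z_{q_2}$, form a $q_2$-circle
in $H_1$ with direction $\psi^u_{i,y}$. Let $T_A$ be the line spanned by
$\zeta_2^{\,z^A(y)}$. By \eqref{eq:system}, the $j$th point of the circle
has squared distance at most $4/N\le\delta(q_2)$ from $T_{A_{ij}}$.
Theorem~\ref{thm:circle} gives subspaces $T_A^{i,y}\subseteq H_1$ of small
dimension with
\[
\sum_j\E_\omega\dist\bigl(\psi^u_{i,y},T^{i,y}_{A_{ij}}\bigr)^2\le2 .
\]

The function $\zeta_2^{-z^A(y)}$ has modulus one and depends on one
variable. Multiplication by it is therefore a linear isometry from $H_1$
into $H_2$. Define
\[
T'_A=\sum_{i,y}\zeta_2^{-z^A(y)}\cdot T_A^{i,y}\subseteq H_2 ,
\]
which has small dimension. Replacing $z^u_{ij}$ by $z^{A_{ij}}$ in the
exponent in \eqref{eq:unmask} changes the right-hand side by at most
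$2/\sqrt N$ in norm. Hence
\[
\dist\bigl(\one[y_i^u=y],T'_{A_{ij}}\bigr)
\le\dist\bigl(\psi^u_{i,y},T^{i,y}_{A_{ij}}\bigr)+\frac2{\sqrt N}.
\]
For large $N$, the seminorms
$\norm f_{ij}=\bigl(\E_\omega\dist(f^u,T'_{A_{ij}})^2\bigr)^{1/2}$ thus
satisfy the hypothesis of Lemma~\ref{lem:columns}. Call $j$ \emph{good} if
it satisfies the conclusion of that lemma.

Fix a good $j$ and a label $b$. By \eqref{eq:inner}, the vectors
$\zeta_1^{\,y_i^u(b)}$, for $i\in\Z_{q_1}$, form a $q_1$-circle in $H_2$
with direction $\phi_b^u$. Since $j$ is good, Theorem~\ref{thm:circle}
applies to these circles and the subspaces $T'_A$. Let $T''_A$ be the sum
of the resulting subspaces over all good $j$ and all $b$. For good $j$ we
then have
\[
\sum_i\E_\omega\dist\bigl(\phi_b^u,T''_{A_{ij}}\bigr)^2\le2 .
\]
So the good indices contribute at most $2/q_1$ to the average over
$(i,j)$. The others contribute at most $1/q_1$, because
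$\norm{\phi_b^u}\le1$.
\end{proof}

We can only condition on variables, so we need subspaces spanned by
functions of a few variables. The next lemma is a standard form of column
selection \cite{FKV04}.

\begin{lemma}\label{lem:select}
Let $x$ be a finitely supported random vector with $\norm x\le1$, let
$\dim T\le k$, and let $\eta>0$. There is a subspace $W$, spanned by at
most $k/\eta^2$ vectors from the support of $x$, such that
$\E\dist(x,W)^2\le\E\dist(x,T)^2+\eta$.
\end{lemma}

\begin{proof}
Start with $W=0$, and suppose that the current $W$ fails the inequality.
Let $\bar x$ and $\bar T$ be the projections of $x$ and $T$ onto
$W^\perp$. Let $P$ project onto $\bar T$, and put
$Y=\E[\bar x\bar x^*]$. Since $\dist(\bar x,\bar T)\le\dist(x,T)$, we have
$\tr(PY)>\eta$, and so $\hs Y^2>\eta^2/k$.

Now $\hs Y^2=\E|\ip{\bar x,\bar x'}|^2$ for an independent copy $x'$ of
$x$. Hence some $x'$ in the support satisfies
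$\E_x|\ip{\bar x,\bar x'}|^2>\eta^2/k$. As $\norm{\bar x'}\le1$, adding
$x'$ to $W$ lowers $\E\dist(x,W)^2$ by more than $\eta^2/k$. This can
happen at most $k/\eta^2$ times.
\end{proof}

For a set $J$ of left variables, let $X_J$ be the tuple of their tables.

\begin{lemma}\label{lem:variance}
There is a small function $d(N)$ such that, if $\pE$ has level $d=d(N)$,
then there are sets $J_A$ of at most $d-2$ left variables with
\[
\E_\omega\,\E_{\ell\in\cL}\ \sum_{b\in\Sigma}
\E\Bigl[\Var\bigl(\phi_b^u\mid X_{J_{A(u,\ell)}}\bigr)\Bigr]
\le\frac{4K}{q_1}=\frac1{3K}.
\]
\end{lemma}

\begin{proof}
Fix a slice $A$ and a label $b$. Consider the random vector $\phi_b^u$,
where $(\omega,\ell)$ is uniform subject to $A(u,\ell)=A$. Apply
Lemma~\ref{lem:select} to it, with $T=T''_A$ and $\eta=1/q_1$. Let $J_A$
consist of the left variables selected for any $b$. The size of $J_A$ is
bounded by a small function, and we take $d-2$ to be that bound.

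On $J_A\cup\{u\}$, the functional $\pE$ is a genuine expectation. The
conditional expectation is the best predictor in mean square. Hence
$\E[\Var(\phi_b^u\mid X_{J_A})]$ is at most the squared distance from
$\phi_b^u$ to the span of the selected vectors. By Lemma~\ref{lem:lowdim},
this averages to at most $3/q_1+1/q_1$ for each $b$.
\end{proof}

\subsection{The Rounding Scheme}

A \emph{pin} is a set $J$ of at most $d-2$ left variables, together with a
value of $X_J$ that has positive probability. Suppose that a pin has been
chosen for every slice. Define
\begin{align*}
S^u_\ell&=\List\bigl(a^u\mid\text{the pin of } A(u,\ell)\bigr),\\
B^v&=\bigl\{\Top\bigl(b^v\mid\text{the pin of the slice of } v\bigr)\bigr\}.
\end{align*}
Choose one uniform seed $m$. Assign $(m,S^u)$ to each left variable and
$(m,B^v)$ to each right variable. The expected fraction of violated
constraints in $\Omega$ is at most
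\begin{equation}\label{eq:loss}
\E_{\omega=C_{\ell,\pi,h}(u,v)}
\Bigl[\frac1M\sum_{\ell'\in\cL}|S^u_{\ell'}|
+\one\bigl[B^v\not\subseteq\pi(S^u_\ell)\bigr]\Bigr].
\end{equation}
In each constraint, $(u,\ell)$ and $v$ lie in the same slice. So
\eqref{eq:loss} is a sum over slices of terms that each depend only on the
pin of that slice.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Input:} a satisfiable instance of $\Lambda$.
\begin{enumerate}\itemsep0pt
\item Solve and delete the components that have a relaxed solution.
\item Compute a pseudo-expectation of level $d(N)$ for \eqref{eq:system},
using Fact~\ref{fact:sdp}.
\item For each slice, try all pins, and keep one that minimizes the
contribution of that slice to \eqref{eq:loss}.
\item Try all $M$ seeds, and output the best resulting assignment.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
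There are $N^{O(d)}$ pins, so the running time is $\exp(O(d\log N))$. This
is of the required form, since $d\log N$ is small.

It remains to show that some choice of pins makes \eqref{eq:loss} at most
$\eps$. Take the sets $J_A$ of Lemma~\ref{lem:variance}, and sample each
$X_{J_A}$ from its local distribution. By Lemma~\ref{lem:round}(a), the
first term of \eqref{eq:loss} has expectation at most
\[
\frac tM\Bigl(1+3K\cdot\frac1{3K}\Bigr)\le\frac\eps2 .
\]
For each constraint we have $\Pr[b^v\ne\pi(a^u)]\le1/N$. By Markov's
inequality, conditioning on the pin raises this to $1/(6K)$ or more with
probability at most $6K/N$. By Lemma~\ref{lem:round}(b), the second term
therefore has expectation at most $6K/N$, which is less than $\eps/2$ for
large $N$.
\end{proof}

\section{Graphs with Few Large Eigenvalues}\label{sec:graphs}

Here we prove the graph decomposition needed for
Theorem~\ref{thm:circle}. Consider a multigraph with no loops and no
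isolated vertices. Let $\mu$ be the distribution on vertices proportional
to degree, and let $W$ be the random walk operator. Thus
$\ip{f,Wg}=\E[f(u)g(v)]$ for real $f,g\in L^2(\mu)$, where $(u,v)$ is a
uniform edge with a uniform orientation. The operator $W$ is a
self-adjoint contraction.

\begin{lemma}[Decomposition]\label{lem:decomp}
Let $0<\gamma\le1$ and $N^{\gamma^2}\ge81$. The edges of any loopless
multigraph with at most $N$ edges can be partitioned into pieces such that
\begin{enumerate}
\item[(a)] every vertex meets at most $1+2N^\gamma\log N$ pieces, and
\item[(b)] the random walk operator of each piece has at most
$32N^{7\gamma}$ eigenvalues of absolute value greater than
$N^{-\gamma^3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We remove one piece at a time. In the graph that currently remains,
discard the isolated vertices. Let $w(S)$ be the total degree of a vertex
set $S$, and let $e(S)$ be the number of edges inside $S$. Choose a
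nonempty set $U$ that maximizes $e(U)/w(U)^{1+\gamma}$. The next piece
consists of the edges inside $U$.

\emph{Proof of (a).} Compare $U$ with the whole vertex set, whose total
degree is at most $2N$. Since $w(U)\ge2$, we get
$e(U)/w(U)\ge\frac12N^{-\gamma}$. Maximality also gives
\begin{equation}\label{eq:maximal}
e(S)\le\Bigl(\frac{w(S)}{w(U)}\Bigr)^{1+\gamma}e(U)
\qquad\text{for all } S\subseteq U .
\end{equation}
Take $S=U\setminus\{v\}$ and use $(1-x)^{1+\gamma}\le1-x$. It follows that
the degree of $v$ in the piece satisfies
\begin{equation}\label{eq:degree}
\deg_U(v)\ge\frac{w(v)}{w(U)}\,e(U)\ge\tfrac12N^{-\gamma}\,w(v).
\end{equation}
So a vertex that has met $r$ pieces has remaining degree at most
$N\exp(-rN^{-\gamma}/2)$. It can meet a further piece only if this is at
least $1$, which proves (a).

\emph{Small sets expand.} From now on, $\mu$ and $W$ refer to the piece.
By \eqref{eq:degree} we have $w(S)/w(U)\le2\mu(S)$. So \eqref{eq:maximal}
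gives $\Pr[u,v\in S]\le4\mu(S)^{1+\gamma}$ for every $S\subseteq U$. If
$f\ge0$ is supported on $S$, then
\[
\E\min(f(u),f(v))^2
=\int_0^\infty\Pr\bigl[u,v\in\{f^2>x\}\bigr]\,dx
\le4\mu(S)^\gamma\norm f^2 .
\]
Also $\E\max(f(u),f(v))^2\le2\norm f^2$. By Cauchy--Schwarz,
$\ip{f,Wf}\le3\mu(S)^{\gamma/2}\norm f^2$. For real $f$ of either sign we
have $|\ip{f,Wf}|\le\ip{|f|,W|f|}$. Writing $\one_S$ for multiplication by
the indicator of $S$, we conclude that
\begin{equation}\label{eq:compress}
\norm{\one_SW\one_S}\le3\mu(S)^{\gamma/2}.
\end{equation}

\emph{Proof of (b).} Let $f\ge0$ have mean $1$, and put $g=Wf$. Let $S$ be
the set on which $f$ or $g$ exceeds $2N^\gamma$. Then
$\mu(S)\le N^{-\gamma}$. The restrictions of $f$ and $g$ to the complement
of $S$ have norm at most $\sqrt{2N^\gamma}$. Write
\[
g=\one_SW\one_Sf+\one_SW\one_{S^c}f+\one_{S^c}g .
\]
By \eqref{eq:compress},
\[
\norm{Wf}\le\lambda\norm f+2\sqrt{2N^\gamma},
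\qquad\text{where } \lambda=3N^{-\gamma^2/2}\le N^{-\gamma^2/4}\le\tfrac13 .
\]
Apply this $r=\lceil2/\gamma^2\rceil$ times, starting from
$f_v=\one_{\{v\}}/\mu(v)$. We have $\norm{f_v}\le\sqrt{2N}$ and
$\lambda^r\le N^{-1/2}$. Therefore
\[
\norm{W^rf_v}\le\sqrt2+3\sqrt{2N^\gamma}\le4\sqrt{2N^\gamma}.
\]
The functions $\sqrt{\mu(v)}\,f_v$ form an orthonormal basis, so
\[
\tr W^{2r}=\sum_v\mu(v)\norm{W^rf_v}^2\le32N^\gamma .
\]
Since $r\le3/\gamma^2$, each eigenvalue of absolute value greater than
$N^{-\gamma^3}$ contributes at least $N^{-6\gamma}$ to this trace. This
proves (b).
\end{proof}

\section{Proof of the Circle Theorem}\label{sec:proof}

The proof has two parts. We first show that the subspaces at the two ends
of a typical edge are almost orthogonal once a common subspace is removed.
We then add these common subspaces repeatedly, until doing so no longer
brings the subspaces much closer to $\beta$.

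\subsection{Common Subspaces}

\begin{lemma}\label{lem:common}
For every small function $k$ and every constant $\delta>0$, there is a
small function $k^+$ such that the following holds for all sufficiently
large $N$.

Consider a loopless multigraph with at most $N$ edges. Suppose each vertex
$v$ has a subspace $T_v\subseteq H$ of dimension at most $k(N)$, with
orthogonal projection $P_v$. Then there are subspaces $Q_e$ for the edges,
with orthogonal projections $\Pi_e$, such that
\[
\dim\Bigl(T_v+\sum_{e\ni v}Q_e\Bigr)\le k^+(N)\ \text{ for all } v,
\qquad
\E_{e=(u,v)}\hs{P_u(I-\Pi_e)P_v}^2\le\delta .
\]
\end{lemma}

\begin{proof}
Suppose that $k\le\exp((\log N)^{1-c})$. Put
\[
\gamma=(\log N)^{-c/4},\qquad\theta=N^{-\gamma^3},\qquad R=32N^{7\gamma}.
\]
Then $N^\gamma$, $1/\theta$ and $R$ are small. Moreover, $\theta k\to0$
and $N^{\gamma^2}\to\infty$. Apply Lemma~\ref{lem:decomp}. All edges of a
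piece will receive the same subspace $Q$.

Fix a piece. Let $(\chi_i)$ be a real orthonormal basis of $L^2(\mu)$
consisting of eigenfunctions of $W$, with eigenvalues $\lambda_i$. Call
$i$ \emph{large} if $|\lambda_i|>\theta$. At most $R$ indices are large.
The operator
\[
Y_i=\E_{v\sim\mu}\bigl[\chi_i(v)P_v\bigr]
\]
is Hermitian, and its trace norm is at most $k\E|\chi_i|\le k$. Let $Q$ be
spanned by the eigenvectors of the operators $Y_i$, with $i$ large, whose
eigenvalues exceed $\theta/R$ in absolute value. Then
$\dim Q\le R^2k/\theta$. Together with Lemma~\ref{lem:decomp}(a), this
gives the dimension bound.

Let $\bar\Pi$ project onto $Q^\perp$, and put $X_v=\bar\Pi P_v\bar\Pi$.
Then $\hs{P_u\bar\Pi P_v}^2=\tr(X_uX_v)$. Also
$X_v=\sum_i\chi_i(v)\,\bar\Pi Y_i\bar\Pi$. For a random edge $(u,v)$ of
the piece, it follows that
\[
\E\hs{P_u\bar\Pi P_v}^2=\sum_i\lambda_i\hs{\bar\Pi Y_i\bar\Pi}^2 .
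\]
If $i$ is large, then $\bar\Pi$ annihilates every eigenvector of $Y_i$
whose eigenvalue exceeds $\theta/R$ in absolute value. Hence
$\hs{\bar\Pi Y_i\bar\Pi}^2\le\theta k/R$, and the large indices contribute
at most $\theta k$ in total. By Parseval's identity, the other indices
contribute at most $\theta\E\hs{X_v}^2\le\theta k$. The average over each
piece is thus at most $2\theta k$, which is at most $\delta$ for large
$N$.
\end{proof}

\subsection{Orthogonality of the Residuals}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Write $\delta=\delta(q)$. We define increasing subspaces $T_A^{(n)}$ for
$0\le n\le\lceil q/\delta\rceil$, starting from $T_A^{(0)}=T_A$.

For each ordered pair $s\ne s'$, form a bipartite multigraph on two copies
of $\cA$. It has one edge for each $\omega\in\Omega$, joining
$A_s(\omega)$ in the first copy to $A_{s'}(\omega)$ in the second. Apply
Lemma~\ref{lem:common} to this graph and the subspaces $T_A^{(n)}$. Let
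$T_A^{(n+1)}$ be the sum of $T_A^{(n)}$ and all subspaces $Q_\omega$ on
edges at a copy of $A$, over all pairs $(s,s')$. The numbers of pairs and
of rounds depend only on $q$. So all of these subspaces have dimension
bounded by one small function $k'$.

We regard $\beta$ and the $x_s$ as elements of $L^2(\Omega;H)$, with inner
product $\ip{f,g}=\E_\omega\ip{f(\omega),g(\omega)}$. Let $P_s^{(n)}$ be
the orthogonal projection on this space that, at each $\omega$, projects
onto $T^{(n)}_{A_s(\omega)}$. The quantity
$\sum_s\norm{(I-P_s^{(n)})\beta}^2$ lies in $[0,q]$ and does not increase
with $n$. Choose a round $n$ in which it drops by at most $\delta$, and put
\[
\rho_s^-=(I-P_s^{(n)})\beta,\qquad\rho_s=(I-P_s^{(n+1)})\beta .
\]
The subspaces are nested, so Pythagoras' theorem gives
\begin{equation}\label{eq:stable}
\norm{\rho_s-\rho_s^-}\le\sqrt\delta\qquad\text{for every } s .
\end{equation}
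We claim that $|\ip{\rho_s,\rho_{s'}}|\le2/q^2$ for $s\ne s'$. By
Lemma~\ref{lem:bessel}, the theorem then holds with $T'_A=T_A^{(n+1)}$.

Fix $s\ne s'$. Let $\Pi$ project, at each $\omega$, onto the subspace
$Q_\omega$ added for this pair in round $n$. Define
\[
f=c_{ss'}P_s^{(0)}x_s,\qquad
f'=-c_{ss'}P_{s'}^{(0)}x_{s'},\qquad
\xi=\beta-f-f' .
\]
By \eqref{eq:two} and the hypothesis of the theorem,
$\norm\xi\le q\sqrt\delta/2$. Put $g=f'-P_{s'}^{(n)}\beta$, so that
\begin{equation}\label{eq:split}
\rho_{s'}^-=f+g+\xi .
\end{equation}
At every $\omega$ we have
\[
f(\omega)\in T^{(n)}_{A_s(\omega)},\quad\norm{f(\omega)}\le q/4,
\qquad
g(\omega)\in T^{(n)}_{A_{s'}(\omega)},\quad\norm{g(\omega)}\le q .
\]

We first show that $g$ lies almost entirely in the common subspace. Let
$\bar g=(I-\Pi)g$. Lemma~\ref{lem:common} and the pointwise bounds give
$|\ip{\bar g,f}|\le q^2\sqrt\delta/4$. Both $g(\omega)$ and $Q_\omega$ lie
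in $T^{(n+1)}_{A_{s'}(\omega)}$, and so $\bar g$ is orthogonal to
$\rho_{s'}$. By \eqref{eq:split} and \eqref{eq:stable},
\begin{align*}
\norm{\bar g}^2=\ip{\bar g,g}
&=\ip{\bar g,\rho_{s'}^--\rho_{s'}}-\ip{\bar g,f}-\ip{\bar g,\xi}\\
&\le q\sqrt\delta+\tfrac14q^2\sqrt\delta+\tfrac12q^2\sqrt\delta
\le2q^2\sqrt\delta .
\end{align*}

Next, both $f(\omega)$ and $Q_\omega$ lie in $T^{(n+1)}_{A_s(\omega)}$.
Hence $\rho_s$ is orthogonal to $f+\Pi g$. Using \eqref{eq:split} again,
together with $\norm{\rho_s}\le1$, we obtain
\begin{align*}
|\ip{\rho_s,\rho_{s'}}|
&=|\ip{\rho_s,\ (\rho_{s'}-\rho_{s'}^-)+\bar g+\xi}|\\
&\le\sqrt\delta+2q\,\delta^{1/4}+\tfrac12q\sqrt\delta
\le4q\,\delta^{1/4}=\frac2{q^2}.
\end{align*}
This proves the claim and the theorem.
\end{proof}

\section{Hardness of Approximation}\label{sec:hardness}

We now prove parts (ii) and (iii) of Theorem~\ref{thm:main}. Given a
formula with $n$ clauses, let $(U,V,E,(\pi_e))$ be the instance produced
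by Theorem~\ref{thm:mr} with $\eta=\eps^3/8$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $k=\lceil\sqrt{|U|}\rceil$, and identify $U$ with a subset of
$[k]\times[k]$. Put $\mathcal W=\Z_{q_1}^k\times\Z_{q_2}^k$. For a vertex
$u=(r,c)$ and a position $\ell=(i,j)$, define the shift
\[
\sigma(u,\ell)=(i\,e_c,\ j\,e_r)\in\mathcal W .
\]
The new instance has left variables $U\times\mathcal W$ and right
variables $V\times\mathcal W$. For every edge $e=(u,v)$, every
$w\in\mathcal W$, every position $\ell$ and every map $h$, it contains the
constraint
\[
C_{\ell,\pi_e,h}\bigl((u,w),\ (v,\,w+\sigma(u,\ell))\bigr).
\]
There are $|E|\cdot2^{O(k)}\le2^{n^{1/2+o(1)}}$ constraints, and they can
be listed in time $2^{n^{1/2+o(1)}}$.

\medskip\noindent\textbf{Completeness.}
Let $L$ satisfy every edge, and extend it arbitrarily to all of
$[k]\times[k]$. For $(x,x')\in\mathcal W$, define
\[
Y_r(x)=\sum_{c\in[k]}x_c\,e_{L(r,c)}\in\Gamma,\qquad
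Z(x,x')=\sum_{r\in[k]}x'_r\,e_{Y_r(x)}\in\Delta .
\]
Give the right variable $(v,w)$ the strict value $(Z(w),L(v))$. For
$u=(r,c)$ and $w=(x,x')$, give the left variable $(u,w)$ the value
\[
a=L(u),\qquad y_i=Y_r(x+i\,e_c),\qquad z_{ij}=Z(x+i\,e_c,\ x'+j\,e_r).
\]
Since $Y_r$ is linear, $y_i=y_0+i\,e_a$. Since $Z$ is linear in its second
argument, $z_{ij}=z_{i0}+j\,e_{y_i}$. So this value is a table. Its key at
position $\ell$ is $Z(w+\sigma(u,\ell))$, and hence every constraint is
satisfied.

\medskip\noindent\textbf{Soundness.}
Suppose that the \textsc{Label Cover} instance has value at most
$\eps^3/8$, and fix any assignment to the new instance.

We associate sets $S_\ell$ with each left variable. If it has a relaxed
left value, these are the sets given by that value. If it has a table with
label $a$, then $S_\ell=\{a\}$. Otherwise $S_\ell=\emptyset$. We also
associate a label $b$ with each right variable. This is its label if it
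has a strict right value, a fixed element of $B$ if it has a relaxed right
value $(m,B)$, and arbitrary otherwise. Every satisfied constraint then
has $b\in\pi_e(S_\ell)$.

Put $\kappa=4/\eps^2$, and choose a uniform constraint $(e,w,\ell,h)$.
First consider constraints with $|S_\ell|\le\kappa$. The point
$w'=w+\sigma(u,\ell)$ is uniform and independent of $(e,\ell)$. Fix $\ell$
and $w'$. Label each $v\in V$ by the label associated with $(v,w')$. Label
each $u\in U$ by a uniform element of the set $S_\ell$ associated with
$(u,w'-\sigma(u,\ell))$, if that set is nonempty. An edge with
$|S_\ell|\le\kappa$ and $b\in\pi_e(S_\ell)$ is then satisfied with
probability at least $1/\kappa$. Therefore
\[
\Pr\bigl[\text{satisfied and } |S_\ell|\le\kappa\bigr]
\le\kappa\cdot\frac{\eps^3}8=\frac\eps2 .
\]

Next consider constraints with $|S_\ell|>\kappa$. Fix $e$ and $w$. The
left variable must have a relaxed value $(m,S)$. We have
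$\Pr_\ell[|S_\ell|>\kappa]\le|S|/(t\kappa)$. Independently,
$\Pr_h[m\notin h(S)]=(1-1/M)^{|S|}$. Since $M\le5t/\eps$,
\[
\Pr\bigl[\text{satisfied and } |S_\ell|>\kappa\bigr]
\le\max_{x\ge0}\frac{x\exp(-x/M)}{t\kappa}
=\frac{M}{\mathrm e\,t\kappa}\le\frac\eps2 .
\]
The assignment thus has value at most $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Use the variables $U\cup V$, with the constraints $C_{(0,0),\pi_e,h}(u,v)$
for all edges $e=(u,v)$ and all maps $h$. This instance has polynomial
size. A satisfying labelling gives a strict solution, by taking $y_0=0$
and $z_{i0}=0$ in every table and the key $0$ in every right value.

Conversely, suppose that a solution uses relaxed values with seed $m$ on
some edge. Then $B\ne\emptyset$, so $S\ne\emptyset$, and the constraint
with $h\equiv m$ is violated. Hence every solution is strict, and its
labels satisfy all edges.
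\end{proof}

\section{Approximate Polymorphisms with Abelian Symmetry}\label{sec:poly}

Finally we prove Theorem~\ref{thm:poly}. Fix a finite abelian group $G$,
and fix linear orders on $G$ and on $\Delta$.

\paragraph{Aligning by Keys.}
For a string $z:G\to\Delta$, let $\mathrm{Per}(z)$ be the subgroup of all
$g$ with $z(g+\cdot)=z$. Let $O(z)$ be the set of all $g$ for which the
translate $z(g+\cdot)$ is lexicographically least. Then $O(z)$ is a coset
of $\mathrm{Per}(z)$, and
\begin{equation}\label{eq:equivariant}
O\bigl(z(g+\cdot)\bigr)=O(z)-g\qquad\text{for all } g\in G .
\end{equation}

\paragraph{The Operations.}
For $m\in[M]$ and $g_0\in G$, define $p_{m,g_0}$ on an input $X:G\to D$ as
follows.
\begin{enumerate}
\item If $X$ contains both left and right values, output a fixed element
of $D$.
\item Otherwise, if $X$ contains a relaxed value, let $m'$ be the least
seed that occurs in $X$. Output the relaxed value with seed $m'$ whose set
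is the union of the sets in the entries with seed $m'$.
\item If all entries are tables, let $a:G\to\Sigma$ and
$z_\ell:G\to\Delta$ be their labels and keys. Output $(m,S)$, where
$S_\ell=\List(a(g))$ for $g$ uniform in $O(z_\ell)+g_0$.
\item If all entries are strict right values $(z(g),b(g))$, output
$(m,\{\Top(b(g))\})$ for $g$ uniform in $O(z)+g_0$.
\end{enumerate}
By \eqref{eq:equivariant}, each $p_{m,g_0}$ is $G$-invariant. Let $\cP$ be
the distribution of $p_{m,g_0}$ for independent uniform $m$ and $g_0$.

\begin{lemma}\label{lem:abelian}
For every input in case 3, we have $\E_{g_0}|S|\le2t$.
\end{lemma}

\begin{proof}
Through the input, every function of a table becomes an element of
$L^2(G)$, taken with the uniform probability measure. Let $P_\ell$ average
over the cosets of $\mathrm{Per}(z_\ell)$. These are orthogonal
projections, and they commute because $G$ is abelian.

The function $\zeta_2^{\,z_{ij}(y)}$ is fixed by $P_{ij}$. So
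\eqref{eq:outer} and Lemma~\ref{lem:commuting} give
$\sum_j\norm{(I-P_{ij})\psi_{i,y}}^2\le2$. Multiplication by
$\zeta_2^{\,j-z_{ij}(y)}$ is unitary and commutes with $P_{ij}$. By
\eqref{eq:unmask}, the same bound holds with $\one[y_i=y]$ in place of
$\psi_{i,y}$.

Apply Lemma~\ref{lem:columns} with $\norm f_{ij}=\norm{(I-P_{ij})f}$. For
all but a $1/q_1$ fraction of the indices $j$, equation \eqref{eq:inner}
and Lemma~\ref{lem:commuting} then give
$\sum_i\norm{(I-P_{ij})\phi_b}^2\le2$. Hence
$\E_\ell\norm{(I-P_\ell)\phi_b}^2\le3/q_1$ for every $b$.

The set $O(z_\ell)+g_0$ is a uniform coset of $\mathrm{Per}(z_\ell)$. The
expected variance of $\phi_b$ on it is therefore
$\norm{(I-P_\ell)\phi_b}^2$. Lemma~\ref{lem:round}(a) now gives
$\E|S|\le t(1+9K^2/q_1)\le2t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix a predicate $C_{\ell,\pi,h}$ and a $G$-indexed family of pairs that it
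accepts. It suffices to show that the pair of outputs is accepted with
probability at least $1-\eps$.

Suppose that some input pair is relaxed. Both sides then select the same
seed $m'$ and the same entries. The conditions $B\subseteq\pi(S_\ell)$ and
$m'\notin h(S)$ are preserved under unions, so the output is accepted.

Otherwise all input pairs are strict. The right input then has keys
$z_\ell(g)$ and labels $\pi(a(g))$. Both sides use the coset
$O(z_\ell)+g_0$, so Lemma~\ref{lem:round}(b) gives
$B\subseteq\pi(S_\ell)$. The set $S$ does not depend on $m$. By
Lemma~\ref{lem:abelian}, $\Pr[m\in h(S)]\le2t/M\le\eps/2$. Hence $\cP$ is
a $(1,1-\eps)$-approximate polymorphism.

Now take $G=\Z_R$. Under any product distribution with identical
marginals, all coordinates of a cyclic operation have the same degree-$d$
influence. These influences sum to at most $d|D|$ \cite{BR15}, so each
tends to zero as $R\to\infty$. This gives $s_\Lambda(1)\ge1-\eps$.

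A dictatorship test with perfect completeness is a possibly weighted
instance with variable set $D^R$ that is satisfied by all $R$ coordinate
projections. Applying an operation $p$ to these $R$ assignments gives the
assignment $p$ itself. Some cyclic $p$ in the support of $\cP$ therefore
has value at least $1-\eps$.
\end{proof}

\begin{thebibliography}{BGWZ20}

\bibitem[ABS15]{ABS15}
S.~Arora, B.~Barak, and D.~Steurer, \emph{Subexponential algorithms for
unique games and related problems}, J. ACM \textbf{62} (2015), no.~5.

\bibitem[AIM14]{AIM14}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz, \emph{AM with multiple
Merlins}, CCC, 2014.

\bibitem[BG08]{BG08}
M.~Bodirsky and M.~Grohe, \emph{Non-dichotomies in constraint satisfaction
complexity}, ICALP, 2008.

\bibitem[BGW\v{Z}20]{BGWZ20}
J.~Brakensiek, V.~Guruswami, M.~Wrochna, and S.~\v{Z}ivn\'y, \emph{The
power of the combined basic LP and affine relaxation for promise CSPs},
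SIAM J. Comput. \textbf{49} (2020), no.~6; arXiv:1907.04383.

\bibitem[BK12]{BK12}
L.~Barto and M.~Kozik, \emph{Absorbing subalgebras, cyclic terms, and the
constraint satisfaction problem}, Log. Methods Comput. Sci. \textbf{8}
(2012), no.~1.

\bibitem[BKM22]{BKM22}
A.~Bhangale, S.~Khot, and D.~Minzer, \emph{On approximability of
satisfiable $k$-CSPs: I}, STOC, 2022.

\bibitem[BKM25]{BKM25}
A.~Bhangale, S.~Khot, and D.~Minzer, \emph{On approximability of
satisfiable $k$-CSPs: V}, STOC, 2025; full version arXiv:2408.15377.

\bibitem[BR15]{BR15}
J.~Brown-Cohen and P.~Raghavendra, \emph{Combinatorial optimization
algorithms via polymorphisms}, arXiv:1501.01598, 2015.

\bibitem[BRS11]{BRS11}
B.~Barak, P.~Raghavendra, and D.~Steurer, \emph{Rounding semidefinite
programming hierarchies via global correlation}, FOCS, 2011.

\bibitem[Bul17]{Bul17}
A.~Bulatov, \emph{A dichotomy theorem for nonuniform CSPs}, FOCS, 2017.

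\bibitem[CGKS98]{CGKS98}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, \emph{Private
information retrieval}, J. ACM \textbf{45} (1998), no.~6.

\bibitem[CH21]{CH21}
A.~Chevalier and E.~Hrushovski, \emph{Piecewise interpretable Hilbert
spaces}, arXiv preprint, 2021.

\bibitem[FKV04]{FKV04}
A.~Frieze, R.~Kannan, and S.~Vempala, \emph{Fast Monte-Carlo algorithms
for finding low-rank approximations}, J. ACM \textbf{51} (2004), no.~6.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric algorithms
and combinatorial optimization}, Springer, 1988.

\bibitem[GS11]{GS11}
V.~Guruswami and A.~K. Sinop, \emph{Lasserre hierarchy, higher
eigenvalues, and approximation schemes for graph partitioning and
quadratic integer programming with PSD objectives}, FOCS, 2011.

\bibitem[IPZ01]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems have strongly
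exponential complexity?}, J. Comput. Syst. Sci. \textbf{63} (2001), no.~4.

\bibitem[KdW04]{KdW04}
I.~Kerenidis and R.~de~Wolf, \emph{Exponential lower bound for 2-query
locally decodable codes via a quantum argument}, J. Comput. Syst. Sci.
\textbf{69} (2004), no.~3.

\bibitem[KO97]{KO97}
E.~Kushilevitz and R.~Ostrovsky, \emph{Replication is not needed: single
database, computationally-private information retrieval}, FOCS, 1997.

\bibitem[Lad75]{Lad75}
R.~Ladner, \emph{On the structure of polynomial time reducibility}, J. ACM
\textbf{22} (1975), no.~1.

\bibitem[Min26]{Min26}
D.~Minzer, \emph{The lens of abelian embeddings}, arXiv:2602.22183, 2026.

\bibitem[MR10]{MR10}
D.~Moshkovitz and R.~Raz, \emph{Two-query PCP with subconstant error},
J. ACM \textbf{57} (2010), no.~5.

\bibitem[Ope26]{Ope26}
OpenAI, \emph{Perfect completeness for 2-to-1 games}, preprint,
\texttt{github.com/openai/math}, 2026.

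\bibitem[Rag08]{Rag08}
P.~Raghavendra, \emph{Optimal algorithms and inapproximability results for
every CSP?}, STOC, 2008.

\bibitem[Tom24]{Tom24}
I.~Tomon, \emph{Robust (rainbow) subdivisions and simplicial cycles},
Advances in Combinatorics (2024).

\bibitem[Zhu20]{Zhu20}
D.~Zhuk, \emph{A proof of the CSP dichotomy conjecture}, J. ACM
\textbf{67} (2020), no.~5.

\end{thebibliography}

\end{document}
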